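# Optimality of Johnson–Lindenstrauss Sketches for Memory-Bounded Online Learning, with Applications to Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—No-regret policies save memory by projecting, counting approximately, or sampling the request history. We prove that, on worst-case decision sets, no algorithm does substantially better. For online linear optimization over $M$ unit vectors, with $T$ rounds and $S$ bits of memory, the optimal regret is $\sqrt T+T\sqrt{(\ln M)/S}$ up to logarithmic factors, provided $\ln M$ exceeds a fixed power of $\log(ST)$. A Johnson–Lindenstrauss sketch attains this rate. For a cache of size $C$ with placement constraints, the optimal regret is $\sqrt{CT}+CT/S$ up to logarithmic factors. For cache networks with two files and polylogarithmically many caches, it is $T^{1\pm o(1)}/\sqrt S$ when $S\le T$. The lower bounds hold against an oblivious adversary, with full feedback and unlimited computation.**

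***Index Terms*—caching, regret, memory lower bounds, Johnson–Lindenstrauss lemma, cache networks.**

## I. Introduction

Online learning gives caching policies with $\mathcal O(\sqrt T)$ regret on arbitrary request sequences, both for single caches and for networks [2]–[4]. These policies keep a number for every file, or for every pair of a user and a file. Three kinds of compression reduce this cost: random projection [1], approximate counting [7], [8], and request sampling [6].

Zhang, Alouf and Neglia [1] introduced the first of these to caching. Their policy, FTPL-JL, replaces the popularity vector by a $k$-dimensional Johnson–Lindenstrauss (JL) sketch [5]. They observe that a smaller $k$ should cost regret, but they do not determine how much. Since the projection makes no use of the shape of the decision set, their proposal raises a general question: what regret does a sketch of a given size achieve, and can any algorithm do better with the same memory?

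The optimality of the JL lemma for storing distances and inner products [9], [10] does not answer this, because a learner need not estimate anything. For example, identifying the best of $M$ experts takes $\Omega(M)$ bits, yet polylogarithmic memory suffices for regret $\tilde{\mathcal O}(\sqrt{MT})$ [11]–[13]. Once rewards are scaled to Euclidean norm at most one, this regret is $\tilde{\mathcal O}(\sqrt T)$. Online PCA also admits nearly optimal regret with the memory of a single decision [14]. One might therefore expect that a sketch can always be replaced by something exponentially smaller.

We show that it cannot. Our contributions are the following.

- We prove a memory lower bound for every decision set that satisfies a list-decoding condition (Theorem 1).
- We deduce that JL sketches are optimal among all algorithms, up to logarithmic factors (Theorem 2). Keeping regret $\tilde{\mathcal O}(\sqrt T)$ can require $\tilde\Omega(T\ln M)$ bits, as much as recording every past decision.
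- We prove that approximate counters are optimal for caches with placement constraints (Theorem 3), and that sampling is optimal for cache networks (Theorem 4).

Peng and Rubinstein [13, §1.2] ask for the memory–regret tradeoffs of structured expert classes and of succinctly described losses. These results determine them for the three classes in Table I.

TABLE I: Worst-case regret with $S$ bits, in the ranges of Section V

| Setting | Regret | Attained by | Tight up to |
|---|---|---|---|
| $M$ unit vectors | $\sqrt T+T\sqrt{(\ln M)/S}$ | projection | logarithms |
| Constrained cache of size $C$ | $\sqrt{CT}+CT/S$ | counters | logarithms |
| Network of polylog $T$ unit caches, two files | $T/\sqrt S$ | sampling | $T^{o(1)}$ |

Section II describes the model and earlier lower bounds. Section III gives the upper bounds, which use standard tools. Section IV develops the general lower bound, Section V applies it, and Section VI concludes.

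## II. Problem Description and Background

**Decision and reward.** The decision set $\mathcal X\subset\mathbb R^N$ has $M\ge2$ elements. In round $t\le T$, the policy chooses $x_t\in\mathcal X$, observes a request vector $r_t$, and earns $\langle x_t,r_t\rangle$.

**Regret.** Let $n_t=r_1+\dots+r_t$ be the popularity vector, and let $\Phi(m)=\max_{x\in\mathcal X}\langle x,m\rangle$. Then
$$R_T=\Phi(n_T)-\sum_{t=1}^T\langle x_t,r_t\rangle .$$
The *regret of a policy* is the supremum of $\mathbb E[R_T]$ over request sequences fixed in advance.

**Memory.** An *$S$-bit policy* has states $s_t\in\{0,1\}^S$ and a read-only random seed $\zeta$, with
$$x_t=f_t(s_{t-1},\zeta),\qquad s_t=F_t(s_{t-1},r_t,\zeta).$$
The maps $f_t,F_t$ are arbitrary. The clock, the seed, the description of $\mathcal X$ and all computation within a round are free. A free seed corresponds to regenerating the projection matrix on demand, as in [1]. Letting the policy also read its current decision adds at most $\lceil\log_2M\rceil$ bits.

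**Settings.** We consider three.

1. *Euclidean.* Decisions and requests lie in the Euclidean unit ball. An example is a one-slot similarity cache whose reward is the cosine similarity between the query and the stored object.
2. *Constrained cache.* Each $r_t$ is the indicator of one of $N$ files, and $\mathcal X\subseteq\{x\in\{0,1\}^N:\|x\|_1=C\}$ lists the allowed cache contents. The model of [1] allows every $C$-subset.
3. *Cache network* [2]–[4]. Each user is linked to some of the caches. A request consists of a user and a file, and is a hit if a linked cache stores the file. A placement of whole files is represented by the indicator vector of the requests it serves.

**The guarantee of FTPL-JL.** Theorem 2 of [1] states an $\mathcal O(\sqrt T)$ bound that does not depend on $k$. Some dependence on $k$ is necessary. Take $N=2$ and $C=1$, and always request file 1. With probability $\frac12(2/3)^k$, the projection column of file 1 is zero and file 2 has the larger noise. File 1 is then never cached, so the expected regret is at least $\frac12(2/3)^kT$.

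**Earlier lower bounds.** The experts lower bound $\Omega(\sqrt{MT/S})$ of [11] uses rewards of norm about $\sqrt M$. After normalization it gives only $\sqrt{T/S}$, which is below the regret with unlimited memory.

Memory lower bounds for parity learning [15], and for its noisy version [16], [17], use independent examples from a domain much larger than the memory and the horizon. Our instances have dimension, catalog size or number of users only slightly above $S$, so they show that the policy must essentially keep a counter per coordinate. We know of no earlier bound in the Euclidean setting that rules out regret $\tilde{\mathcal O}(\sqrt T)$ with $\mathrm{polylog}(MT)$ bits against an oblivious adversary.

**Related techniques.** Multiscale Gaussian noise was used for bandits with switching costs in [18]. Hierarchically correlated instances were used against stable optimization algorithms in [19], and bounded messages on trees were studied in [20]. These works inform our adversary. The new step is the recursion in Lemma 4.

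## III. Three Compressed Policies

We recall two standard facts.

**Lemma 1** (distributional JL lemma; see [21]). *Let $\Pi\in\mathbb R^{k\times N}$ have independent $\mathcal N(0,1/k)$ entries. There is an absolute constant $c>0$ such that, for $x,r$ in the unit ball and $\epsilon>0$,*
$$\Pr\big[|\langle\Pi x,\Pi r\rangle-\langle x,r\rangle|>\epsilon\big]\le4e^{-ck\min(\epsilon,\epsilon^2)}.$$

**Lemma 2** (regularized leader; see [22]). *Let $\mathcal Y$ be a finite set of vectors of norm at most $D$, and let $\eta>0$. Define*
$$\Psi(y)=\max_{p\in\operatorname{conv}\mathcal Y}\ \langle p,y\rangle-\frac{\|p\|_2^2}{2\eta},$$
*with maximizer $p(y)$. Then $\Psi(0)\le0$, $\Psi(y)\ge\max_{p\in\mathcal Y}\langle p,y\rangle-D^2/(2\eta)$, and*
$$\langle p(y),u\rangle\ge\Psi(y+u)-\Psi(y)-\tfrac\eta2\|u\|_2^2 .\tag{1}$$

Algorithm 1 stores a projected popularity vector, as FTPL-JL does. It differs in choosing its decisions directly in the projected space.

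**Algorithm 1** (projected regularized leader)

1. Draw $\Pi$ as in Lemma 1. Set $\mathcal Y=\Pi\mathcal X$, $\eta=1/\sqrt T$ and $y_0=0$.
2. In round $t$, use fresh coins to draw $x_t\in\mathcal X$ so that $\Pi x_t$ has mean $p(y_{t-1})$.
3. Clip each coordinate of $\Pi r_t$ to $[-T,T]$ and round it toward zero to a multiple of $1/(kT)$. Call the result $u_t$, and store $y_t=y_{t-1}+u_t$.

**Proposition 1.**

*(a) In the Euclidean setting with $k\ge\ln M$, Algorithm 1 uses $\mathcal O(k\log(kT))$ bits and has regret $\mathcal O(\sqrt T+T\sqrt{(\ln M)/k})$.*

*(b) For a constrained cache, $\mathcal O(k\log(NT))$ bits suffice for regret $\sqrt{CT}+CT/k$.*

*(c) For a network with $N$ possible requests and $k\le T$, $\mathcal O(k\log N)$ bits suffice for regret $\mathcal O(T\sqrt{(\ln M)/k})$.*

*Proof.* (a) Let $D=\max_x\|\Pi x\|_2$. Lemma 1 and a union bound give $\mathbb E D^2=\mathcal O(1)$ and, for each $t$,
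$$\mathbb E\max_x|\langle\Pi x,\Pi r_t\rangle-\langle x,r_t\rangle|=\mathcal O\big(\sqrt{(\ln M)/k}\big).$$
Also $\mathbb E\|u_t\|_2^2\le1$ and $\mathbb E\|u_t-\Pi r_t\|_2^2\le4/T^2$. Summing (1) shows that the expected regret for the rewards $\langle\Pi x,u_t\rangle$ is $\mathcal O(\sqrt T)$. Passing to the true rewards costs $\mathcal O(\sqrt{(\ln M)/k}+1/T)$ per round.

(b) The Misra–Gries summary [8] with $k$ counters maintains a vector $\hat n_t$ with $\hat n_t\le\hat n_{t-1}+r_t$ and $\|n_T-\hat n_T\|_\infty\le T/k$. Take $\mathcal Y=\mathcal X$ and $\eta=\sqrt{C/T}$, and draw $x_t$ with mean $p(\hat n_{t-1})$. Here $\Psi$ is coordinatewise nondecreasing. By (1), round $t$ earns at least $\Psi(\hat n_t)-\Psi(\hat n_{t-1})-\eta/2$ in expectation. Sum over $t$ and use $\Phi(\hat n_T)\ge\Phi(n_T)-CT/k$.

(c) Divide time into blocks of length $B=\lceil T/k\rceil$ and store one uniformly random request from each. Run exponential weights [22] on the samples of the completed blocks. Its regret on the samples is $\mathcal O(\sqrt{k\ln M})$, and each sample is an unbiased estimate of its block average. Multiply by $B$, and add $B$ for an incomplete last block. □

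## IV. A General Regret Lower Bound

Throughout this section, $d\ge2$, $T\ge4$, and $\mathcal X$ consists of $M$ unit vectors in $\mathbb R^d$. We fix a number $H$ such that
$$H\ge\log_2(2dT),\qquad S\ge H,\qquad \ln M\ge400H^5 .\tag{2}$$
We set
$$\tau=\frac{\sqrt{\ln M}}{10H^2},\qquad \alpha=\frac1{40H},\qquad K=\{m\in\mathbb R^d:\|m\|_2\le2\sqrt S,\ \|m\|_\infty\le2\sqrt H\}.$$
Then $\tau\ge2\sqrt H\ge4$ and $e^H\ge2dT$.

The set $K$ describes what $S$ bits can reveal about a Gaussian vector. The next lemma is a form of the well-known level-1 inequality.

**Lemma 3.** *Let $z\sim\mathcal N(0,I_d)$, let $s$ be a random variable with at most $2^S$ values, and let $m=\mathbb E[z\mid s]$. Then $\Pr[m\notin K]\le2e^{-H}$.*

*Proof.* Suppose a value of $s$ has probability $p$ and gives conditional mean $v$. Jensen's inequality yields $p\,e^{\|v\|_2^2}\le\mathbb E e^{\langle v,z\rangle}=e^{\|v\|_2^2/2}$, so $p\le e^{-\|v\|_2^2/2}$. Hence $\Pr[\|m\|_2>2\sqrt S]\le2^Se^{-2S}\le e^{-H}$.

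Jensen's inequality also gives $\mathbb Ee^{\lambda m_i}\le e^{\lambda^2/2}$ for all $\lambda$. Hence $\Pr[\|m\|_\infty>2\sqrt H]\le2de^{-2H}\le e^{-H}$. □

The hard decision sets are those in which no vector of $K$ favors many decisions at once.

**Definition 1.** The set $\mathcal X$ is *spread* if

(i) $\langle x,x'\rangle\le1/2$ for all distinct $x,x'\in\mathcal X$, and

(ii) for every $m\in K$, fewer than $d$ points $x\in\mathcal X$ satisfy $\langle x,m\rangle>\tau$.

**The adversary.** Let $\psi$ clip each coordinate to $[-\frac12,\frac12]$. The *experiment of depth $j$ with offset $a\in\mathbb R^d$* uses a complete binary tree with leaves $t=1,\dots,2^j$. Every node $v$, including the root and the leaves, carries an independent vector $z_v\sim\mathcal N(0,I_d)$. Define
$$\mu_t=a+\sum_{v\text{ on the path from the root to }t}z_v .$$
Given all the $z_v$, leaf $t$ emits $\sigma_t\in\{\pm1\}^d$ with mean $\psi(\alpha\mu_t)$, and all signs are independent.

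A *reader* is a deterministic machine with $2^S$ states, a fixed initial state and time-dependent transitions. It reads $\sigma_1,\dots,\sigma_{2^j}$ in order. If $s$ is its final state, its *estimate* is $m=\mathbb E[z_{\rm root}\mid s]$.

Let $h=\lceil\log_2T\rceil$, so that $h+1\le H$ and $2^h\le2T$.

The next lemma says that doubling the stream improves a reader's best decision by only about $\tau$. The reason is that a decision either gained little from the first half, or belongs to a short list fixed at the midpoint. The second half has fresh noise, so it adds little to any member of that list.

**Lemma 4.** *Let $\mathcal X$ be spread. For every depth $j\le h$, every offset and every reader, the estimate satisfies $\mathbb E\,\Phi(m)\le2H\tau$.*

*Proof.* Write $u^+=\max(u,0)$ and define
$$\epsilon_j=\sup\ \mathbb E\big(\Phi(m)-(H+j)\tau\big)^+,$$
where the supremum is over all offsets and readers at depth $j$. The function of $m$ inside the expectation is convex.

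*Depth zero.* Let $\bar m=\mathbb E[z\mid\sigma]$, where $z$ and $\sigma$ belong to the only node. The coordinates of $\bar m$ are independent and centered. With $\psi_i=\psi(\alpha(a_i+z_i))$,
$$\mathbb E[z_i\mid\sigma_i=\pm1]=\frac{\pm\mathbb E[z_i\psi_i]}{1\pm\mathbb E\psi_i}.$$
The denominator is at least $1/2$. Since $\psi$ is 1-Lipschitz, $|\mathbb E[z_i\psi_i]|=|\mathbb E[z_i(\psi_i-\psi(\alpha a_i))]|\le\alpha$. Thus $|\bar m_i|\le2\alpha$, and Hoeffding's inequality gives $\Pr[\langle x,\bar m\rangle>u]\le e^{-u^2/(8\alpha^2)}$ for every $x\in\mathcal X$ and $u>0$.

We have $m=\mathbb E[\bar m\mid s]$ and $H\tau=4\alpha\sqrt{\ln M}$. By Jensen's inequality and a union bound,
$$\epsilon_0\le M\int_{H\tau}^\infty e^{-u^2/(8\alpha^2)}\,du\le\frac1M\le\frac1{2T}.\tag{3}$$

*Splitting the estimate.* Let $j\ge1$. Write $z$ for the root vector and $z_1,z_2$ for the vectors of its children. Let $s_1$ be the state after the left half, and $s$ the final state.

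The input depends on $(z,z_1,z_2)$ only through $z+z_1$ and $z+z_2$. The Gaussian vector $z-z_1-z_2$ is uncorrelated with both of these, so it is independent of the input. Therefore $m=\mathbb E[z_1+z_2\mid s]$. Define
$$m_1=\mathbb E[z_1\mid z,s_1],\qquad m_2=\mathbb E[z_2\mid z,s_1,s].$$
Given $(z,s_1)$, the state $s$ depends only on the randomness of the right subtree, and so is independent of $z_1$. Hence $m_1=\mathbb E[z_1\mid z,s_1,s]$, and the tower property gives
$$m=\mathbb E[m_1+m_2\mid s].\tag{4}$$
Given $z$, the vector $m_1$ is a reader's estimate at depth $j-1$ with offset $a+z$. Given $(z,s_1)$, the same is true of $m_2$, for the reader that starts in state $s_1$.

*Combining the halves.* Let $\theta=(H+j-1)\tau$, and set
$$\Lambda=\{x\in\mathcal X:\langle x,m_1\rangle>\tau\},\qquad\Delta=\max_{x\in\Lambda}(\langle x,m_2\rangle-\tau)^+,$$
with $\Delta=0$ if $\Lambda$ is empty. For $x\notin\Lambda$ we have $\langle x,m_1+m_2\rangle\le\tau+\Phi(m_2)$. For $x\in\Lambda$ we have $\langle x,m_1+m_2\rangle\le\Phi(m_1)+\tau+\Delta$. It follows that
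$$\big(\Phi(m_1+m_2)-\theta-\tau\big)^+\le(\Phi(m_1)-\theta)^++(\Phi(m_2)-\theta)^++\Delta.\tag{5}$$

Condition on $(z,s_1)$. This fixes $\Lambda$ and leaves $z_2$ standard Gaussian. If $m_1\in K$, then $|\Lambda|<d$, and each $x\in\Lambda$ satisfies
$$\mathbb E(\langle x,m_2\rangle-\tau)^+\le\mathbb E(\langle x,z_2\rangle-\tau)^+\le e^{-\tau^2/2}\le e^{-2H}.$$
If $m_1\notin K$, we use $\mathbb E\Delta\le\mathbb E\|z_2\|_2\le\sqrt d$. Removing the conditioning and applying Lemma 3 given $z$, we obtain
$$\mathbb E\Delta\le de^{-2H}+2\sqrt d\,e^{-H}\le\frac3{2T}.$$

By (4), Jensen's inequality and (5), $\epsilon_j\le2\epsilon_{j-1}+3/(2T)$. Together with (3), this gives $\epsilon_j\le2^{j+1}/T\le4\le\tau$. Hence $\mathbb E\Phi(m)\le(H+j+1)\tau\le2H\tau$. □

We can now state the main result.

**Theorem 1.** *Assume (2), and let $\mathcal X$ be spread. There is a joint distribution of a decision $x^*\in\mathcal X$ and requests $r_1,\dots,r_T\in\{\pm1/\sqrt d\}^d$ such that every $S$-bit policy satisfies, in every round $t\le T$,*
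$$\mathbb E\langle x^*-x_t,r_t\rangle\ge\frac1{100H}\sqrt{\frac{\ln M}d}.\tag{6}$$
*In particular, its regret is at least $T$ times the right-hand side.*

The proof applies Lemma 4 to every node on the path to the current round (see Appendix A). The distribution does not depend on the policy. The bound also holds for policies that play points of $\operatorname{conv}\mathcal X$.

## V. Tight Memory–Regret Tradeoffs

In this section $L=\log_2(ST)$, $c_0$ is a sufficiently large absolute constant, and $T\ge c_0$. All implied constants are absolute.

### A. Projection

**Theorem 2.** *Let $c_0L^5\le\ln M\le S$. For some $d=\Theta(SL^5)$, let $\mathcal X$ consist of $M$ independent uniform points of $\{\pm1/\sqrt d\}^d$. With probability at least $1-2/M$, every $S$-bit policy on $\mathcal X$ in the Euclidean setting has regret*
$$\Omega\left(\frac T{L^{7/2}}\sqrt{\frac{\ln M}S}\right).$$

The proof is in Appendix B. Combine this with Proposition 1(a) and the classical $\Omega(\sqrt T)$ bound for two antipodal decisions. In the stated range, the optimal regret on the worst set of $M$ unit vectors is
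$$\tilde\Theta\big(\sqrt T+T\sqrt{(\ln M)/S}\big).$$
Thus $\epsilon^{-2}\ln M$, the dimension in the JL lemma, is also the memory needed for average regret $\epsilon$, up to logarithmic factors.

For example, take $\ln M$ of order $\log^6T$. With unlimited memory the regret is $\mathcal O(\sqrt T)$. With any fixed polylogarithmic memory budget, the worst-case regret is $T/\mathrm{polylog}\,T$.

Some restriction on the horizon is necessary. Regret $\tilde{\mathcal O}(\sqrt{MT})$ is always possible with polylogarithmic memory [13], so the bound cannot hold when $T$ is much larger than $M$.

### B. Counters

**Theorem 3.** *Let $c_0L^{10}\le C\le S$. There is a constrained cache of size $C$, on a catalog of $N=\mathcal O(SL^4)$ files, for which every $S$-bit policy has regret*
$$\Omega\left(\frac{CT}{S\,L^{15/2}}\right).$$

The proof is in Appendix B. For $T\ge C$, Proposition 1(b) and the $\Omega(\sqrt{CT})$ bound for unlimited memory [2], [3] now give worst-case regret $\tilde\Theta(\sqrt{CT}+CT/S)$. So $\tilde\Theta(\sqrt{CT})$ bits are necessary and sufficient for regret $\tilde{\mathcal O}(\sqrt{CT})$ under arbitrary placement constraints. On the hard instance, the required memory is nearly linear in the catalog size, even when the cache holds only polylogarithmically many files.

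### C. Sampling

The same obstruction arises in ordinary cache networks, where capacity is the only constraint.

**Theorem 4.** *Let $S\ge2L$, and let $q$ be an integer with $3\le q\le L$. There is a network with two files, at most $S^{2/q}L^{\mathcal O(1)}$ caches of capacity one, and at most $2^qSL^{\mathcal O(1)}$ users, each linked to at most $q$ caches, on which every $S$-bit policy has regret at least*
$$\frac{T}{2^q\,S^{1/2+2/q}\,L^{\mathcal O(1)}}.$$

The proof is in Appendix C. Regret is measured against the best placement, with no approximation factor.

For $S\le T$, choose $q=\lceil L/\log_2L\rceil$. The network then has $\mathrm{polylog}\,T$ caches and at most $ST^{o(1)}$ users, and the regret is at least $T^{1-o(1)}/\sqrt S$. On such a network, Proposition 1(c) gives $\tilde{\mathcal O}(T/\sqrt S)$. In particular, regret $T^{1/2+o(1)}$ can require $T^{1-o(1)}$ bits, although a whole placement is described by $\mathrm{polylog}\,T$ bits.

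## VI. Conclusions

We determined the worst-case tradeoff between memory and regret in three settings, up to logarithmic factors in two of them and a factor $T^{o(1)}$ in the third. In each, compressing the history and running a standard learner is optimal.

The hard decision sets are random codes, or encode them. The lower bound does not cover a single cache in which every $C$-subset is allowed, because that family is not spread. We also leave open the horizons between $\exp((\ln M)^{1/5})$ and $M$, and the exact logarithmic factors.

## Appendix

### A. Proof of Theorem 1

Run the experiment of depth $h$ with offset zero, and set $r_t=\sigma_t/\sqrt d$ for $t\le T$. Let $x^*$ maximize $\langle x,z_{\rm root}\rangle$ over $\mathcal X$. By conditioning on the seed, we may assume that the policy is deterministic. Fix a round $t$.

**The policy.** Let $v$ be a node on the path from the root to $t$. Condition on the vectors of the strict ancestors of $v$, and on the policy's state just before the first leaf below $v$. These are independent of the randomness inside the subtree of $v$. The subtree is therefore an experiment whose offset is the sum of the ancestors' vectors.

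Consider the reader that simulates the policy through round $t-1$ and then keeps its state unchanged. Let $m$ be its estimate. Since $x_t$ is a function of the reader's final state, Lemma 4 gives
$$\mathbb E\langle x_t,z_v\rangle=\mathbb E\langle x_t,m\rangle\le\mathbb E\Phi(m)\le2H\tau .$$
The path has at most $H$ nodes, so
$$\mathbb E\langle x_t,\mu_t\rangle\le2H^2\tau=0.2\sqrt{\ln M}.\tag{7}$$

**The comparator.** The other node vectors are independent of $x^*$, so $\mathbb E\langle x^*,\mu_t\rangle=\mathbb E\Phi(z_{\rm root})$.

The Sudakov–Fernique inequality [21] states that, of two centered Gaussian families, one whose increments all have at least as large a variance has at least as large an expected maximum. By Definition 1(i), $\|x-x'\|_2^2\ge1$ for distinct decisions. We may thus compare with $\gamma_1/\sqrt2,\dots,\gamma_M/\sqrt2$, where the $\gamma_i$ are independent standard Gaussians. For $M$ as large as in (2), $\mathbb E\max_i\gamma_i\ge\sqrt{\ln M}$. Hence
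$$\mathbb E\langle x^*,\mu_t\rangle\ge0.7\sqrt{\ln M}.\tag{8}$$

**Clipping.** Write $\psi(\alpha\mu_t)=\alpha(\mu_t-e_t)$, so that $|e_{t,i}|=(|\mu_{t,i}|-20H)^+$. Each $\mu_{t,i}$ is a centered Gaussian of variance at most $H$. Therefore
$$\mathbb E\|e_t\|_2\le\mathbb E\|e_t\|_1\le2d\sqrt H\,e^{-200H}\le1.$$

Given all node vectors and all earlier signs, $x^*$ and $x_t$ are fixed and $\sigma_t$ has mean $\alpha(\mu_t-e_t)$. By (7) and (8),
$$\mathbb E\langle x^*-x_t,r_t\rangle\ge\frac\alpha{\sqrt d}\big(0.5\sqrt{\ln M}-2\big)\ge\frac1{100H}\sqrt{\frac{\ln M}d}.$$
Finally, $R_T\ge\sum_t\langle x^*-x_t,r_t\rangle$. By averaging, some fixed request sequence gives at least the claimed expected regret. □

### B. Proofs of Theorems 2 and 3

Suppose $C$ divides $d$, and split the coordinates into $C$ equal blocks. A *random $C$-sparse vector* has one nonzero entry $\pm1/\sqrt C$ in each block. Its positions and signs are uniform and independent. Let $A=10^5$.

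**Lemma 5.** *Assume (2), $d\ge AH^4S$ and $C\ge AH^5\ln M$. With probability at least $1-2/M$, a family of $M$ independent random $C$-sparse vectors has distinct members and is spread.*

*Proof.* The inner product of two such vectors is a sum of $C$ independent centered terms bounded by $1/C$. It exceeds $1/2$ with probability at most $e^{-C/8}\le M^{-3}$. So distinctness and condition (i) hold with probability at least $1-1/M$.

Fix $m\in K$. Then $\langle x,m\rangle$ is a sum of independent centered terms bounded by $2\sqrt{H/C}$, with total variance $\|m\|_2^2/d\le4S/d$. By Bernstein's inequality, with probability at least $1-M^{-2}$,
$$\langle x,m\rangle\le4\sqrt{\frac{S\ln M}d}+\frac83\sqrt{\frac HC}\,\ln M\le\frac{20\sqrt{\ln M}}{3\sqrt A\,H^2}\le\frac\tau2 .$$
The probability that at least $d$ of the vectors exceed $\tau/2$ is therefore at most $\binom MdM^{-2d}\le M^{-d}$.

The set $K$ contains a Euclidean 1-net of size at most $(1+4\sqrt S)^d$. This is at most $(M/2)^d$, because $S\le d\le2^H$. With probability at least $1-2^{-d}\ge1-1/M$, every net point has fewer than $d$ vectors above $\tau/2$. Moving to a nearest net point changes each inner product by at most $1\le\tau/2$. This proves (ii). □

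From now on we take $H=2L$. In every application $d/S$ is bounded by a fixed polynomial in $L$. Hence $2dT\le(ST)^2$ for $T\ge c_0$, which is the first condition of (2).

**Proof of Theorem 2.** Take $C=d=\lceil AH^5S\rceil$. A random $d$-sparse vector is uniform on $\{\pm1/\sqrt d\}^d$. The assumption $c_0L^5\le\ln M\le S$ gives the remaining hypotheses of Lemma 5. Theorem 1 then gives regret at least $\frac T{100H}\sqrt{(\ln M)/d}$, as claimed. □

**Proof of Theorem 3.** Let $d$ be the smallest multiple of $C$ that is at least $AH^4S$, and let $M=\lfloor\exp(C/(AH^5))\rfloor$. Since $c_0L^{10}\le C\le S$, we have $d=\mathcal O(SH^4)$, and Lemma 5 provides a spread set of $C$-sparse vectors.

The catalog is $[d]\times\{\pm1\}$. For each vector $x$ in the spread set, allow the cache content $\{(i,\operatorname{sign}x_i):x_i\ne0\}$.

Draw $r_t=\sigma_t/\sqrt d$ as in Theorem 1. In round $t$, request the file $(i,\sigma_{t,i})$ for a fresh uniform $i\in[d]$. Given $r_t$, the content associated with $x$ has hit probability
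$$\frac C{2d}+\frac12\sqrt{\frac Cd}\,\langle x,r_t\rangle .$$
Placing the random indices in the seed turns any $S$-bit caching policy into an $S$-bit policy for Theorem 1. By (6), the caching regret is at least
$$\frac{T\sqrt{C\ln M}}{200Hd}=\Omega\left(\frac{CT}{SH^{15/2}}\right).\qquad\square$$

### C. Proof of Theorem 4

We construct a spread set generated by a small circuit, and then encode the circuit in a network. The set is a randomly punctured code of small bias. Its analysis uses Maurey's sampling method, in the spirit of [23]–[25].

Let $H=2L$, let $A'$ be a large absolute constant, and set
$$\kappa=\lceil600H^5\rceil,\qquad M=2^\kappa,\qquad d=\lceil A'H^7S\rceil,\qquad b=\lceil2\kappa d^{2/q}\rceil .$$
These values satisfy (2).

**The code.** There are $\ell_1,\dots,\ell_b\in\mathbb F_2^\kappa$ such that the signs $c_i(w)=(-1)^{\ell_i\cdot w}$ satisfy
$$\Big|\frac1b\sum_{i=1}^bc_i(w)\Big|\le d^{-1/q}\quad\text{for all }w\ne0.$$
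Indeed, by Hoeffding's inequality, a uniform choice fails with probability at most $2^{\kappa+1}e^{-\kappa}<1$.

For $\omega=(i_1,\dots,i_q)\in\Omega=[b]^q$, define $X_w(\omega)=c_{i_1}(w)\cdots c_{i_q}(w)$. Since $c_i(w)c_i(w')=c_i(w+w')$, a uniform $\omega$ satisfies
$$|\mathbb E_\omega X_w(\omega)X_{w'}(\omega)|\le1/d\quad\text{for }w\ne w'.\tag{9}$$
Draw $\omega_1,\dots,\omega_d$ independently and uniformly from $\Omega$, and set $x_w=d^{-1/2}(X_w(\omega_j))_{j\le d}$.

**The code is spread with positive probability.** By (9) and Hoeffding's inequality, some pair $w\neq w'$ has $\langle x_w,x_{w'}\rangle>1/2$ with probability at most $4^\kappa e^{-d/32}\le1/4$. This handles distinctness and condition (i).

For (ii), let $\Lambda$ be any set of $d$ distinct values of $w$, and let $u=\frac1d\sum_{w\in\Lambda}X_w$. By (9), $\mathbb E_\omega u^2\le2/d$.

Let $G=\ln(4|\Omega|)=\mathcal O(H^2)$. For each $\beta\in\{2^{-1},2^{-2},\dots,2^{-\lceil H\rceil}\}$, put $p_\beta=\lceil32G/\beta^2\rceil$. Sample $p_\beta$ members of $\Lambda$ with replacement, and let $v$ be the average of their functions $X_w$. Hoeffding's inequality and a union bound over $\Omega$ give $\|v-u\|_\infty\le\beta/4$ with probability at least $1/2$. For such a $v$, the set $B_v=\{\omega:|v(\omega)|>3\beta/4\}$ satisfies
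$$\{|u|>\beta\}\subseteq B_v\subseteq\{|u|>\beta/2\}.$$
By Markov's inequality, $B_v$ has measure at most $8/(d\beta^2)$.

Over all choices of $\Lambda$, there are at most $2^{\kappa p_\beta}$ such sets $B_v$, and they do not depend on $\omega_1,\dots,\omega_d$. A fixed set of measure at most $8/(d\beta^2)$ contains $\omega_j$ for at least $2\kappa p_\beta$ indices $j$ with probability at most
$$\left(\frac{8e}{2\kappa p_\beta\beta^2}\right)^{2\kappa p_\beta}\le2^{-2\kappa p_\beta}.$$
Take a union bound over the sets and over $\beta$. With probability at least $1-\lceil H\rceil2^{-\kappa}\ge3/4$, every $\Lambda$ and every $\beta$ satisfy $\#\{j:|u(\omega_j)|>\beta\}\le2\kappa p_\beta$. On this event,
$$\sum_{j=1}^du(\omega_j)^2\le d\,4^{-H}+\sum_\beta(2\beta)^2\cdot2\kappa p_\beta=\mathcal O(\kappa H^3).$$

Suppose that some $m\in K$ had $\langle x_w,m\rangle>\tau$ for all $w\in\Lambda$. Averaging over $\Lambda$ and applying the Cauchy–Schwarz inequality would give
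$$\frac{\kappa\ln2}{100H^4}=\tau^2<\frac{4S}d\sum_ju(\omega_j)^2=\mathcal O\left(\frac\kappa{A'H^4}\right).$$
This is false for large $A'$. We can therefore fix $\omega_1,\dots,\omega_d$ so that $\{x_w\}$ is spread.

**The network.** A circuit with $\mathcal O(\kappa b)$ gates of fan-in at most two computes the $b$ bits $\ell_i\cdot w$ from $w$. Introduce a Boolean variable for each input and each gate. Correct evaluation is expressed, in the usual way, by $\mathcal O(\kappa b)$ clauses with at most three literals each.

Call the two files 0 and 1. Create one cache for each literal, and regard the literal as true when its cache stores file 1. A clause corresponds to a user who is linked to the caches of its literals and requests file 1. We use two kinds of requests.

- *Check requests.* There is one for each circuit clause. In addition, each variable has a user linked to its two caches, with one check request for each file. Both are hits exactly when the two caches store different files.
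- *Data requests.* For each $\omega_j=(i_1,\dots,i_q)$ and each $\xi\in\{\pm1\}^q$, there is a request for the clause $(c_{i_1},\dots,c_{i_q})\ne\xi$ on the output variables.

Let $Q$ be the number of check requests. Both $Q$ and the number of caches are $\mathcal O(\kappa b)\le S^{2/q}L^{\mathcal O(1)}$. There are at most $Q+2^qd$ users, each linked to at most $q$ caches. A placement serves every check request exactly when it encodes the computation on some input $w$. Call that placement $P_w$.

**The reduction.** Draw $r_t=\sigma_t/\sqrt d$ and $x^*=x_{w^*}$ as in Theorem 1. In round $t$, issue a uniform check request with probability $Q/(Q+1)$. Otherwise, issue the data request with $j$ uniform in $[d]$ and $\xi$ uniform among the $2^{q-1}$ patterns whose product is $-\sigma_{t,j}$.

The placement $P_w$ misses a data request only when $\xi$ equals its own pattern, whose product is $X_w(\omega_j)$. Given $r_t$, its miss probability is therefore
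$$\frac{1-\langle x_w,r_t\rangle}{2^q(Q+1)}\le\frac1{Q+1}.$$
Every other placement fails some check request, so its miss probability is at least $1/(Q+1)$.

Given an $S$-bit network policy, put the randomness of this request generator in the seed. Play $x_w$ when the policy chooses $P_w$, and play $x_0$ when it chooses any other placement. This is an $S$-bit policy for Theorem 1. Replacing those other placements by $P_0$ does not increase the miss probability. By (6), the network policy's expected regret against $P_{w^*}$ is at least
$$\frac1{2^q(Q+1)}\cdot\frac T{100H}\sqrt{\frac{\ln M}d}\ \ge\ \frac T{2^q\,S^{1/2+2/q}\,L^{\mathcal O(1)}}.\qquad\square$$
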